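\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ent}{\operatorname{Ent}}

\begin{document}

\title{A sharp threshold for the Logarithmic Sobolev Inequality on chains of Heisenberg spins with singular repulsion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study nearest neighbour chains of Heisenberg spins with phase $d^p$, $p\ge2$, and a repulsion $Jv(N)$, where $N$ is the Kor\'anyi distance between neighbours and $v$ blows up at zero. Under a monotonicity and regularity hypothesis on $v$, we give a necessary and sufficient condition for the Gibbs measure to satisfy the $q$ Log-Sobolev inequality, $1<q\le2$. The condition is the same for every $J>0$. When $p$ and $q$ are conjugate, logarithmic singularities are allowed and stronger ones are not. For $v(N)=N^{-\alpha}$, $\alpha>0$, the usual Log-Sobolev inequality holds if and only if $p\ge\alpha+2$, although there is always a spectral gap.
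\end{abstract}

\section{Introduction}

Papageorgiou \cite{Pa2} gave conditions under which the $q$ Log-Sobolev inequality (LSq) passes from one Heisenberg spin to the Gibbs measure of a weakly coupled chain. These conditions exclude singular interactions. We determine how far this restriction can be relaxed for a class of repulsive interactions that contains the logarithmic, Coulomb and Riesz kernels of the group. We first fix the notation and describe earlier work.

\subsection{(LSq) on the Heisenberg group.}

We write $\HH=\mathbb C\times\mathbb R$, with identity $e$, dilations $\delta_t(w,z)=(tw,t^2z)$ and product
$$(w,z)(w',z')=(w+w',\,z+z'+\tfrac12w\wedge w').$$
Here $w\wedge w'=\operatorname{Im}(\bar ww')$, and we put $\langle w,w'\rangle=\operatorname{Re}(\bar ww')$. Lebesgue measure is invariant under left and right translations. The sub-gradient $\nabla f(x)\in\mathbb C$ is defined by $\langle\nabla f(x),u\rangle=\frac{d}{dt}f(x\cdot(tu,0))|_{t=0}$.

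Let $d(x)$ be the Carnot--Carath\'eodory distance from $e$ to $x$. It satisfies $d(w,0)=|w|$. Off the axis $w=0$ it is smooth and $|\nabla d|=1$. Moreover, $d^2$ is locally semiconcave, in the Euclidean sense, on $\HH\setminus\{e\}$ (\cite[Theorem 1]{C-R}; see \cite[Section 3]{D-L-Z}).

The Kor\'anyi norm $N(w,z)=(|w|^4+16z^2)^{1/4}$ is comparable to $d$, and $N^{-2}$ is a multiple of the fundamental solution of the sub-Laplacian \cite{F}. We have $N(g^{-1})=N(g)$ and
\begin{equation}\label{gradN}
\nabla N=\frac{(|w|^2+4iz)\,w}{N^3},\qquad |\nabla N|=\frac{|w|}{N}\le1 .
\end{equation}
In particular $|N(h^{-1}gh')-N(g)|\le d(h)+d(h')$.

For several spins we put $|\nabla f|^q=\sum_j|\nabla_jf|^q$ and $\|h\|=\max_jd(h_j)$. Products and dilations act coordinatewise. Test functions are bounded $C^1$ functions of finitely many spins with bounded sub-gradient. For $q\in(1,2]$, a probability measure $\pi$ satisfies the \emph{defective} (LSq) inequality if
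\begin{equation}\label{LS}
\Ent_\pi|f|^q:=\pi\Big(|f|^q\log\frac{|f|^q}{\pi|f|^q}\Big)\le c_1\,\pi|\nabla f|^q+c_2\,\pi|f|^q
\end{equation}
for all test functions. It satisfies (LSq) if one can take $c_2=0$. The Spectral Gap inequality is $\operatorname{Var}_\pi f\le c\,\pi|\nabla f|^2$.

Throughout, $p\ge2$ and $p'=p/(p-1)$. Hebisch and Zegarlinski \cite{H-Z} proved that the probability measure $\mu\propto e^{-d^p}dx$ satisfies (LSq) for $q=p'$.

We use two classical inequalities for Lebesgue measure on a product of $n$ copies of $\HH$ (see \cite{Je}, \cite{V-SC-C}). One is the Sobolev inequality $\|f\|_{q^*}\le C\|\nabla f\|_q$, with $q^*=4nq/(4n-q)$, for $f$ and $\nabla f$ in $L^q$. The other is the Poincar\'e inequality $\int_B|f-f_B|^q\le C_B\int_{3B}|\nabla f|^q$ on Carnot--Carath\'eodory balls, where $f_B$ is the mean of $f$ on $B$.

\subsection{Infinite dimensional setting.}

For a finite interval $\Lambda\subset\mathbb Z$ and a boundary condition $\omega$, let $\E^{\Lambda,\omega}$ be the probability measure with density $e^{-H^{\Lambda,\omega}}/Z^{\Lambda,\omega}$, where
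\begin{equation}\label{Ham}
H^{\Lambda,\omega}(x)=\sum_{j\in\Lambda}d(x_j)^p+J\sum_{\{j,j+1\}\cap\Lambda\ne\emptyset}V(x_j,x_{j+1}),
\end{equation}
and $x_j=\omega_j$ for $j\notin\Lambda$. We write $U_\Lambda$ for the same sum without the two boundary bonds. A Gibbs measure $\nu$ is a probability measure on $\HH^{\mathbb Z}$ with these conditional distributions, and $\nu_\Lambda$ is its marginal on $\Lambda$.

The main theorem of \cite{Pa2}, applied to this phase with $q=p'$, states that for small $J$ the measure $\nu$ satisfies (LSq) exactly when its marginals on five consecutive sites do. The latter is condition (C1) of that paper. The theorem assumes a local lower bound on the densities, called (H$^*$), and the estimate $|\nabla_iV|^q\le aV+b$. Related criteria treat interactions with bounded second derivatives \cite{I-P1}, \cite{Pa3}, with exponentially integrable $|\nabla V|^q$ \cite{Pa1}, or of class $C^2$ and dominated by the phase \cite{I-P2}, \cite{K-P}. None of them applies to the interactions below. Singular one-body potentials on Carnot groups are studied in \cite{BD-Z}. For real spins with regular interactions, the Log-Sobolev inequality on $\mathbb Z$ without a smallness assumption goes back to \cite{Z}.

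In Euclidean space, singular repulsion is known to be compatible with the Log-Sobolev inequality in several cases. For ordered particles on the line with quadratic confinement, every convex repulsion is allowed, however singular \cite{C-L}. Inequalities uniform in the number of particles were recently obtained for the planar Coulomb gas \cite{Ro} and for Coulomb and Riesz gases on the torus \cite{G-L-N-W}.

On $\HH$ we find that the strength of the singularity dictates how fast the phase must grow at infinity. To our knowledge, neither this obstruction nor the matching positive result has appeared before.

\section{Main results.}

We take $V(x,y)=v(N(x^{-1}y))$, with $V(x,x)=+\infty$, under the following hypothesis.

\medskip
\noindent\textbf{(S)}: The function $v:(0,\infty)\to[0,\infty)$ is $C^3$, the function $b(\rho)=-\rho v'(\rho)$ is positive and non-increasing, and $\rho^2|v''(\rho)|+\rho^3|v'''(\rho)|\le Cb(\rho)$.
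\medskip

Examples are $\rho^{-\alpha}$ with $\alpha>0$, and $\log^\gamma(1+1/\rho)$ with $\gamma\ge1$.

\begin{theorem}\label{main}
Assume (S), and let $p\ge2$, $q\in(1,2]$ and $J>0$. The specification \eqref{Ham} has a unique Gibbs measure $\nu$, and $\nu$ satisfies the Spectral Gap inequality. The following are equivalent.
\begin{itemize}
\item[(a)] $\nu$ satisfies (LSq).
\item[(b)] The three site marginal $\nu_{\{-1,0,1\}}$ satisfies the defective (LSq) inequality.
\item[(c)] $\displaystyle\limsup_{\rho\to0}\ \rho\,|v'(\rho)|^{2p'/q-1}<\infty$.
\item[(d)] There is $n_0$ such that the measures $\E^{\Lambda,\omega}$ satisfy (LSq) with one constant for all $\omega$ and all intervals $\Lambda$ with at least $n_0$ sites.
\end{itemize}
\end{theorem}

Evaluating (c) gives the following.

\begin{corollary}\label{cor}
Let $p\ge2$, $q\in(1,2]$ and $J>0$.
\begin{itemize}
\item[(i)] Assume (S) and $q=p'$. Then $\nu$ satisfies (LSq) if and only if $\rho|v'(\rho)|$ is bounded. Thus (LSq) holds for $v=\log(1+1/\rho)$ at every coupling, and fails at every coupling for $v=\log^\gamma(1+1/\rho)$ with $\gamma>1$.
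\item[(ii)] For $v=\rho^{-\alpha}$, $\alpha>0$, the measure $\nu$ satisfies (LSq) if and only if
$$q\ \ge\ \frac{p}{p-1}\cdot\frac{2\alpha+2}{\alpha+2}.$$
In particular (LS2) holds if and only if $p\ge\alpha+2$. For the Coulomb interaction $\alpha=2$ this means $p\ge4$.
\end{itemize}
\end{corollary}

Condition (C1) lies between (a) and (b). So, in our class, the equivalence in \cite{Pa2} holds at every coupling, with three sites in place of five. The next theorem shows that two sites are not enough, and that $n_0$ cannot always be taken to be one.

\begin{theorem}\label{second}
Let $J>0$.
\begin{itemize}
\item[(i)] If $v=\rho^{-2}$ and $3<p<4$, then $\nu_{\{1,2\}}$ satisfies (LS2) but $\nu$ does not.
\item[(ii)] If $v=\rho^{-\alpha}$, $\alpha>4$ and $p\ge\alpha+2$, then $\nu$ satisfies (LS2), but the one site measures $\E^{\{0\},\omega}$ do not satisfy it uniformly in $\omega$.
\end{itemize}
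\end{theorem}

The obstruction has a simple origin. In Euclidean space the forces that two particles exert on each other add up to zero. On $\HH$, by \eqref{gradN}, $\nabla_xV+\nabla_yV$ is in general not zero. A small cluster of spins can therefore balance the pull of the phase at any distance $R$ from the origin. Its diameter $\rho$ satisfies $|v'(\rho)|\asymp R^{p-1}$, and its energy is almost constant at the scale $\ell=(\rho/|v'(\rho)|)^{1/2}$. A test function at that scale forces $R^p\le C\ell^{-q}$, which is (c). For the converse we must show that no configuration of the chain is a worse trap.

Since (S) and (c) are unchanged when $v$ is multiplied by a positive constant, we absorb $J$ into $v$. Put
$$k(\rho)=|v'(\rho)|=b(\rho)/\rho,\qquad \tau(\rho)=k(\rho)/\rho .$$
By (S),
\begin{equation}\label{doubling}
-C\le\frac{d\log k}{d\log\rho}\le-1 .
\end{equation}
So $k$ and $\tau$ are decreasing bijections of $(0,\infty)$. Condition (c) says that $k^{p'}\le C\tau^{q/2}$ near zero.

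The proof of Theorem \ref{main} rests on four propositions, all stated under (S).

\begin{proposition}\label{gibbs}
There is a unique Gibbs measure $\nu$. For each finite interval $I$, the marginal of $\E^{[-n,n],\omega}$ on $I$ converges to $\nu_I$ in total variation. The density of $\nu_I$ lies between two positive multiples of $e^{-U_I}$.
\end{proposition}

\begin{proposition}\label{nec}
Statement (b) implies (c).
\end{proposition}

\begin{proposition}\label{blocks}
There is $n_0$ such that, for each interval $\Lambda$ with $|\Lambda|\ge n_0$, the measures $\E^{\Lambda,\omega}$ satisfy the Spectral Gap inequality uniformly in $\omega$. If (c) holds, they also satisfy (LSq) uniformly in $\omega$. The constants may depend on $|\Lambda|$.
\end{proposition}

\begin{proposition}\label{twoblock}
There are $C<\infty$ and $\kappa<1$ with the following property. Let $\Lambda=[1,n]$, $A=[1,j']$ and $B=[j,n]$, where $1<j\le j'<n$. Then for all $\omega$ and all bounded $G\ge0$,
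$$(1-C\kappa^{|A\cap B|})\Ent_{\E^{\Lambda,\omega}}G\le\E^{\Lambda,\omega}\big(\Ent_{\E^A}G+\Ent_{\E^B}G\big).$$
The same inequality holds for variances.
\end{proposition}

Proposition \ref{nec} is proved in Section \ref{s3}. The other three are proved in Section \ref{s6}, after the preparations of Sections \ref{s4} and \ref{s5}.

\begin{proof}[Proof of Theorem \ref{main}]
Clearly (a) implies (b), and (b) implies (c) by Proposition \ref{nec}. By Proposition \ref{gibbs}, (d) implies (a).

Assume (c). We use the recursion over scales of \cite{Ce}. Let $c(L)$ be the best (LSq) constant valid for all $\omega$ and all intervals with $n_0\le|\Lambda|\le L$. It is finite by Proposition \ref{blocks}. Let $L$ be large, $L<n\le3L/2$ and $r=\lfloor\sqrt n/2\rfloor$. Choose $r$ disjoint intervals $[j,j']$ of $r$ sites each in $[n/3+1,2n/3]$. The corresponding sets $A$ and $B$ have between $n_0$ and $L$ sites. Proposition \ref{twoblock} gives
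$$(1-C\kappa^r)\Ent_{\E^{\Lambda,\omega}}|f|^q\le c(L)\,\E^{\Lambda,\omega}\Big(\sum_{i\in\Lambda}|\nabla_if|^q+\sum_{i\in[j,j']}|\nabla_if|^q\Big).$$
Averaging over the $r$ choices, we get $c(3L/2)\le(1+CL^{-1/2})c(L)$. Hence $c(L)$ is bounded, which is (d).

The same recursion for variances does not need (c), and gives the Spectral Gap inequality for $\nu$.
\end{proof}

\section{Failure of (LSq): three spins in equilibrium.}\label{s3}

We test the inequality near a zero of the sub-gradient of the energy. This device was used in \cite{H-Z} for one spin with a smooth homogeneous phase. Here the phase has no such zero away from $e$, and the zero has to be created by the interaction.

\begin{lemma}\label{bump}
Let $\pi$ be a probability measure for $n$ spins that satisfies \eqref{LS}. Suppose that its density lies in $[\varepsilon/D,D\varepsilon]$ on $\{x^*h:\|h\|\le\ell\}$, where $\ell\le1$. Then
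$$\log(1/\varepsilon)\le C(1+c_1\ell^{-q})+c_2,\qquad C=C(n,q,D).$$
\end{lemma}

\begin{proof}
Take $f(x^*h)=\chi(\delta_{1/\ell}h)$, where $\chi\ne0$ is a fixed smooth function supported in $\{\|h\|\le1\}$. Then $\pi|\nabla f|^q\le C\ell^{-q}\pi|f|^q$. By Jensen's inequality, $\Ent_\pi|f|^q\ge\pi|f|^q\log(1/\pi(\operatorname{supp}f))$. Finally $\pi(\operatorname{supp}f)\le C\varepsilon$.
\end{proof}

\begin{lemma}\label{trio}
Let $U=U_{\{-1,0,1\}}$, let $R$ be large and put $F=pR^{p-1}$. There is $x^*=(x_{-1},x_0,x_1)$ such that $x_0=(R,0)$, $\nabla_jU(x^*)=0$ for $j=-1,0,1$, and both bonds have the same Kor\'anyi length $\rho$, with $F\le k(\rho)\le2F$.
\end{lemma}

\begin{proof}
The map $\iota(w,z)=(\bar w,-z)$ is an automorphism of $\HH$. It preserves $d$ and $N$, fixes $x_0$, and conjugates sub-gradients. We look for $x_1=x_0g$ and $x_{-1}=\iota(x_1)$, where
$$g=\big(\rho\sqrt{\cos\theta}\,e^{i\psi},\ \tfrac14\rho^2\sin\theta\big),\qquad|\theta|<\pi/2 .$$
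Then $N(g)=\rho$. Applying \eqref{gradN} to $g$ and $g^{-1}$ gives
$$-\nabla_1V(x_0,x_1)=k(\rho)\sqrt{\cos\theta}\,e^{i(\psi+\theta)},\qquad
-\nabla_0V(x_0,x_1)=-k(\rho)\sqrt{\cos\theta}\,e^{i(\psi-\theta)}.$$
Also $\nabla d^p(x_0)=F$. By symmetry, it is enough to solve
\begin{equation}\label{balance}
k(\rho)\sqrt{\cos\theta}\,e^{i(\psi+\theta)}=\nabla d^p(x_0g),\qquad
-2k(\rho)\sqrt{\cos\theta}\,\cos(\psi-\theta)=F .
\end{equation}
For $\xi=re^{i\eta}$ in the disc $|\xi-1|\le1/10$, with $\eta$ near zero, define $g(\xi)$ by
$$\theta=\frac12\Big(\eta+\arccos\frac{-1}{2r}\Big),\qquad\psi=\eta-\theta,\qquad k(\rho)=\frac{Fr}{\sqrt{\cos\theta}} .$$
On the disc $0.4\le\cos\theta\le0.6$, so $F\le k(\rho)\le2F$. The second equation in \eqref{balance} holds, and the left side of the first equals $F\xi$. It remains to find a fixed point of the continuous map
$$\xi\longmapsto F^{-1}\nabla d^p(x_0g(\xi))=p^{-1}\nabla d^p\big((1,0)\cdot\delta_{1/R}g(\xi)\big).$$
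As $R\to\infty$ this map tends to $1$ uniformly, because $\rho\to0$ and $d$ is smooth near $(1,0)$. For large $R$ it maps the disc into itself, and Brouwer's theorem applies.
\end{proof}

\begin{proof}[Proof of Proposition \ref{nec}]
Take $x^*$ from Lemma \ref{trio}, with $R$ so large that $\rho\le1$. A horizontal derivative of $V(x,y)$ in either variable acts on $x^{-1}y$ as a left or right invariant field, homogeneous of degree $-1$. So by (S) and \eqref{doubling}, all second horizontal derivatives of $U$ on $\{x^*h:\|h\|\le\rho/4\}$ are bounded by
$$C\tau(\rho)+CR^{p-2}\le C\tau(\rho).$$
Integrating twice along geodesics from $x^*$, we find that $|U(x^*h)-U(x^*)|\le C\tau(\rho)\|h\|^2$ on this set.

Put $\ell=\frac14\sqrt{b(1)}\,\tau(\rho)^{-1/2}$. Then $\ell\le\rho/4$, since $b(\rho)\ge b(1)$. By Proposition \ref{gibbs}, Lemma \ref{bump} applies with $\varepsilon=e^{-U(x^*)}\le e^{-R^p}$ and with $D$ independent of $R$. Hence $R^p\le C\tau(\rho)^{q/2}$.

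Given a small $t>0$, choose $R$ with $2F=k(t)$. Then $k(\rho)\le k(t)$, so $\rho\ge t$. Therefore $k(t)^{p'}\le CR^p\le C\tau(t)^{q/2}$, which is (c).
\end{proof}

\section{Second order estimates.}\label{s4}

We first expand the phase and the interaction. We write $h=(u,\zeta)$ and $h'=(u',\zeta')$.

\begin{lemma}\label{phase}
For each $x\in\HH$ there is $a(x)\in\mathbb C$ with $|a(x)|=p\,d(x)^{p-1}$ such that, for $d(h)\le1$,
$$d(xh)^p\le d(x)^p+\langle a(x),u\rangle+C(1+d(x))^{p-2}d(h)^2 .$$
\end{lemma}

\begin{proof}
Like $d^2$, the function $d^p$ is locally semiconcave and locally Lipschitz on $\HH\setminus\{e\}$, in the Euclidean sense. Let $x=(w,z)$ with $d(x)=1$ and $w\ne0$. We have $xh-x=(u,\frac12w\wedge u)+(0,\zeta)$ and $|\zeta|\le Cd(h)^2$. So the inequality holds with $a(x)=\nabla d^p(x)$ for $d(h)\le c$, with constants independent of $x$. For $w=0$, take a limit of such points along which $a(x)$ converges.

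By dilation the claim follows whenever $d(h)\le c\,d(x)$. If $c\,d(x)<d(h)\le1$, then $d(xh)^p$, $d(x)^p$ and $|\langle a(x),u\rangle|$ are all at most $Cd(h)^p\le Cd(h)^2$.
\end{proof}

For $g=(w,z)$ with $N(g)=1$, define
\begin{align*}
L_g(u,u')&=4|w|^2\langle w,u'-u\rangle+16z\,w\wedge(u+u'),\\
Q_g(h,h')&=-\tfrac12|w|^2|u'-u|^2+4z\,u\wedge u'-8z(\zeta'-\zeta)+C_0L_g(u,u')^2 .
\end{align*}
The constant $C_0$, which depends only on $v$, is fixed by the next lemma. The function $Q_g$ is homogeneous of degree two under dilations, and is unchanged when $(u,u')$ is replaced by $(-u,-u')$.

\begin{lemma}\label{taylor}
Let $x^{-1}y=\delta_\rho g$ with $N(g)=1$, and let $d(h),d(h')\le s\le\rho/4$. Then
$$V(xh,yh')\le V(x,y)+\langle\nabla_xV,u\rangle+\langle\nabla_yV,u'\rangle+\tau(\rho)Q_g(h,h')+Cb(\rho)(s/\rho)^3 .$$
\end{lemma}

\begin{proof}
Write $g=(w,z)$. For $t\in[0,1]$, the point $(x\delta_th)^{-1}(y\delta_th')$ is
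$$\Big(\rho w+t(u'-u),\ \rho^2z+\tfrac t2\rho\,w\wedge(u+u')+t^2\big(\zeta'-\zeta-\tfrac12u\wedge u'\big)\Big).$$
Its Kor\'anyi norm lies in $[\rho/2,3\rho/2]$. The fourth power $G(t)$ of this norm satisfies $|G^{(j)}(t)|\le C\rho^{4-j}s^j$, and
$$G'(0)=\rho^3L_g(u,u'),\qquad G''(0)\ge\rho^2\Big(4|w|^2|u'-u|^2+64z\big(\zeta'-\zeta-\tfrac12u\wedge u'\big)\Big).$$
The function $\tilde v(G)=v(G^{1/4})$ has $\tilde v'(\rho^4)=-b(\rho)/(4\rho^4)$. On the relevant range, $|\tilde v^{(j)}|\le Cb(\rho)\rho^{-4j}$ for $j=1,2,3$. Taylor's formula for $\tilde v(G(t))$ gives the claim.
\end{proof}

The next lemma is the main step. It says that a long enough piece of chain is always unstable at second order, at the scale of its shortest bond.

\begin{lemma}\label{unstable}
There are an integer $m$, a constant $c_0>0$ and a finite set $\mathcal F$ of $m$-tuples $h=(h_1,\dots,h_m)$ with $\|h\|\le1$, with the following property. For any $g_0,\dots,g_m$ of Kor\'anyi norm one, and any $\tau_0=1$ and $\tau_1,\dots,\tau_m\in[0,1]$, some $h\in\mathcal F$ satisfies
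$$S(h):=\sum_{j=0}^m\tau_jQ_{g_j}(h_j,h_{j+1})\le-c_0,\qquad\text{where }h_0=h_{m+1}=e .$$
\end{lemma}

\begin{proof}
The infinite sequences $(\tau_j,g_j)_{j\ge0}$ with $\tau_0=1$ form a compact space. We show that for each of them there is a finitely supported $(h_j)_{j\ge1}$ with $S(h)<0$. By dilation we may take $\|h\|\le1$. For fixed $h$, $S(h)$ is continuous in the sequence, so a finite subcover then provides $\mathcal F$, $m$ and $c_0$.

Suppose that $S\ge0$ for some sequence. Write $g_j=(w_j,z_j)$, $h_j=(u_j,\zeta_j)$ and $a_j=\tau_j|w_j|^2$. For $u=0$ the function $S$ is linear in $\zeta$, so it vanishes. Hence $\tau_jz_j=P$ does not depend on $j\ge0$. From now on we take $\zeta=0$. If $u$ satisfies the real linear constraints $\tau_jL_{g_j}(u_j,u_{j+1})=0$, then
\begin{equation}\label{Sform}
S=-\frac12\sum_ja_j|u_{j+1}-u_j|^2+4P\sum_ju_j\wedge u_{j+1}.
\end{equation}
For $u$ supported on $n$ consecutive sites there are $2n$ real unknowns and at most $n+1$ constraints.

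\emph{Case 1: $P=0$.} Then $z_j=0$ whenever $\tau_j>0$, so $a_j=\tau_j$ for all $j$. If $\tau_1=0$, there is only one constraint on a vector supported at site $1$, and we take a non-zero solution. If $\tau_1>0$, we take a non-zero solution supported on $\{1,2\}$. In both cases $S\le-\frac12(|u_1|^2+\tau_1|u_2-u_1|^2)<0$.

\emph{Case 2: $P\ne0$ and $\inf_ja_j=0$.} Since $\tau_j\ge4|P|$, we have $\inf_j|w_j|=0$. Take a limit of the windows of bonds $j,\dots,j+3$ along a sequence of indices, possibly constant, on which $w_j\to0$. We obtain four bonds, relabelled $0,\dots,3$, with $w_0=0$, $\tau_j>0$ and $\tau_jz_j=P$. For these, $S\ge0$ on all $u$ supported on $\{1,2,3\}$.

Since $L_{g_0}=0$, there are at most three constraints. They have a non-zero solution in the four dimensional space $\{u_2=-iP(u_1-u_3)\}$. On this space
$$P\sum_ju_j\wedge u_{j+1}=P\,(u_1-u_3)\wedge u_2=-P^2|u_1-u_3|^2 .$$
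So $S\ge0$ forces $u_1=u_3\ne0$ and $u_2=0$. All four differences $u_{j+1}-u_j$ are then non-zero, so \eqref{Sform} forces $w_0=\dots=w_3=0$. But then there are no constraints, and any $u$ in the space with $u_1\ne u_3$ has $S<0$.

\emph{Case 3: $P\ne0$ and $a=\inf_ja_j>0$.} For $u$ supported on $\{1,\dots,n\}$, the right side of \eqref{Sform} is at most
$$-a\sum_{j=1}^n|u_j|^2+\operatorname{Re}\Big((a-4iP)\sum_{j=1}^{n-1}\bar u_ju_{j+1}\Big).$$
This tridiagonal Hermitian form on $\mathbb C^n$ has eigenvalues
$$-a+\sqrt{a^2+16P^2}\,\cos\frac{l\pi}{n+1},\qquad l=1,\dots,n .$$
Since $a>0$, the proportion of negative eigenvalues tends to a limit greater than $1/2$. For large $n$ the form is therefore negative definite on a subspace of real dimension greater than $n+1$. This subspace contains a non-zero solution of the constraints, and again $S<0$.
\end{proof}

\section{The U-bound inequality.}\label{s5}

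Fix $\Lambda=[1,n]$ and write $H=H^{\Lambda,\omega}$. We allow the two boundary spins to range over the one point compactification of $\HH$, with $V(x,\infty)=\lim_{\rho\to\infty}v(\rho)$. A bond to infinity is given $k=\tau=0$. Then $H$ is a continuous function of $(x,\omega)$ with values in $[0,\infty]$. Constants may depend on $n$, but never on $\omega$.

We obtain a U-bound in the sense of \cite{H-Z} by moving each configuration of high energy downhill along a short path. Path arguments of this general kind are classical for the spectral gap \cite{H-K-S}.

Let $\ell$ be a positive continuous function on $\{H<\infty\}$, and let $s(x)\in2^{\mathbb Z}$ satisfy $s(x)\le\ell(x)<2s(x)$. We call $\ell$ a \emph{descent scale} if there are constants $H_0,C_1,T>0$, an integer $M\ge1$ and a finite set $\Gamma$ of horizontal Lipschitz curves $\gamma:[0,1]\to\HH^\Lambda$ starting at the identity, all independent of $\omega$, such that
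\begin{equation}\label{small}
12M|\Gamma|(1+T)e^{-T}\le1
\end{equation}
and the following holds. Whenever $H_0<H(x)<\infty$, there is $\gamma\in\Gamma$ for which the path $x(t)=x\,\delta_{s(x)}\gamma(t)$ satisfies, for all $t\in[0,1]$,
\begin{equation}\label{descent}
H(x(t))\le H(x)+C_1,\qquad H(x(1))\le H(x)-T,\qquad2^{-M}\le\frac{\ell(x(t))}{\ell(x)}\le2^M .
\end{equation}

\begin{lemma}\label{Ubound}
Let $\ell$ be a descent scale. Suppose that $W=(1+H)^\vartheta\le C\ell^{-q}$ for some $\vartheta\in(0,1]$. Then
$$\int|f|^qWe^{-H}\le C\int|\nabla f|^qe^{-H}+C\int_{\{H\le H_0\}}|f|^q .$$
\end{lemma}

\begin{proof}
Split $\{H_0<H<\infty\}$ into Borel sets $E_{\gamma,s}$, according to the value of $s(x)$ and the first curve in $\Gamma$ that satisfies \eqref{descent}. On $E_{\gamma,s}$,
$$|f(x)|^q\le2|f(x(1))|^q+Cs^q\int_0^1|\nabla f|^q(x(t))\,dt .$$
Put $D=H(x)-H(x(1))\ge T$. Then $W(x)\le(1+D)W(x(1))$. Since $(1+D)e^{-D}$ is decreasing in $D$,
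$$(We^{-H})(x)\le(1+T)e^{-T}(We^{-H})(x(1)).$$
Also $s^q(We^{-H})(x)\le Ce^{-H(x(t))}$.

For fixed $\gamma,s,t$, the map $x\mapsto x(t)$ is a right translation, so it preserves Lebesgue measure. For fixed $\gamma$ and $t$, the last condition in \eqref{descent} shows that each point lies in the image of $E_{\gamma,s}$ for at most $3M$ values of $s$. Integrating, summing and using \eqref{small}, we obtain
$$\int_{\{H>H_0\}}|f|^qWe^{-H}\le\frac12\int|f|^qWe^{-H}+C\int|\nabla f|^qe^{-H}.$$
The integrals are finite, and the lemma follows.
\end{proof}

We now construct a descent scale. For $x$ with $H(x)<\infty$ put
$$R=1+\max_{j\in\Lambda}d(x_j),\qquad\rho_j=N(x_j^{-1}x_{j+1}),\qquad\rho=\min_{0\le j\le n}\rho_j .$$
Define $\sigma\le\rho$ and $\ell$ by
\begin{equation}\label{scale}
k(\sigma)=\max\{k(\rho),R^{p-1}\},\qquad\ell=\tau(\sigma)^{-1/2}=\sigma/\sqrt{b(\sigma)} .
\end{equation}
Since $k(\sigma)\ge1$, the function $\sigma$ is bounded. We have $R^p\le k(\sigma)^{p'}$ and $v(\rho_j)\le v(\sigma)\le v(1)+k(\sigma)$. Hence
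\begin{equation}\label{Hbound}
1+H\le Ck(\sigma)^{p'} .
\end{equation}
In particular $\sigma\to0$ as $H\to\infty$.

\begin{lemma}\label{isdescent}
If $n\ge2m$, then the function $\ell$ in \eqref{scale} is a descent scale.
\end{lemma}

\begin{proof}
Let $K$ be a large parameter, on which the constants $c,C$ do not depend. The symbol $o(\cdot)$ refers to $H(x)\to\infty$ with $K$ fixed, uniformly in $\omega$. We choose $K$ first and $H_0$ afterwards. Write $s=s(x)$. A \emph{segment of length $\lambda$} is a curve that moves a single spin by $(t\lambda u,0)$, $t\in[0,1]$, where $u$ is a $36$th root of unity.

\medskip
\emph{Case 1: $b(0+)=\infty$.} Here $\ell=o(\sigma)$. Enlarge $\mathcal F$ so that it is invariant under $u\mapsto-u$. Place each of its elements on $m$ consecutive sites of $\Lambda$, in all possible positions and in both orientations. For each resulting $h$, take a curve from the identity to $\delta_Kh$ which is a geodesic in each coordinate. Let $\Gamma$ consist of these curves and all segments of length one. Then $|\Gamma|\le C$.

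Along all the corresponding paths, each $\rho_j$ and $R$ change by a factor $1+o(1)$. By \eqref{doubling} so does $\ell$, and we can take $M=1$.

Write $x_j^{-1}x_{j+1}=\delta_{\rho_j}g_j$ and
$$A_j=a(x_j)+\nabla_jV(x_{j-1},x_j)+\nabla_jV(x_j,x_{j+1}).$$
For $\|h\|\le Ks$, Lemmas \ref{phase} and \ref{taylor} give
\begin{equation}\label{expand}
H(xh)-H(x)\le\sum_{j=1}^n\langle A_j,u_j\rangle+\sum_{j=0}^n\tau(\rho_j)Q_{g_j}(h_j,h_{j+1})+o(1),
\end{equation}
with $h_0=h_{n+1}=e$. Indeed, the two error terms are at most
$$CR^{p-2}K^2\ell^2\le CK^2\sigma\qquad\text{and}\qquad Cb(\sigma)(K\ell/\sigma)^3=CK^3b(\sigma)^{-1/2}.$$
The second sum in \eqref{expand} is at most $C\|h\|^2/\ell^2$.

Suppose first that $s|A_j|\ge K$ for some $j$. Use a segment at site $j$ with $\langle A_j,u\rangle\le-|A_j|/2$. Along it $H$ increases by at most $C$, and at its end $H$ has decreased by at least $K/2-C$.

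Otherwise $|A_j|<2K/\ell=o(k(\sigma))$ for all $j$. We claim that $\tau(\rho)\ge\tau(\sigma)/16$. This is clear if $\sigma=\rho$. If not, then $k(\sigma)=R^{p-1}$ is large. At a site where $d(x_j)$ is maximal,
$$|A_j|\ge p(R-1)^{p-1}-2k(\rho)\ge k(\sigma)-2k(\rho).$$
Hence $k(\rho)\ge k(\sigma)/4$, and $\rho=b(\rho)/k(\rho)\le4\sigma$. This proves the claim.

Since $n\ge2m$, there are $m$ sites of $\Lambda$ on one side of a shortest bond. Apply Lemma \ref{unstable} on that side, with the weights $\tau(\rho_j)/\tau(\rho)$. As $V$ is symmetric, either orientation may be used. We obtain a curve in $\Gamma$ at whose end the second sum in \eqref{expand} is at most
$$-c_0\tau(\rho)K^2s^2\le-c_0K^2/64 .$$
Replacing $u$ by $-u$ if necessary, we make the first sum non-positive there. Along the path both sums are at most $CK^2$.

So in both situations \eqref{descent} holds with $C_1=CK^2$ and $T=K/4$, once $K$ is large. For large $K$, \eqref{small} holds as well.

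\medskip
\emph{Case 2: $b(0+)<\infty$.} Now $\ell\asymp\sigma\asymp\min\{\rho,R^{1-p}\}$. Let $\Gamma$ be the set of segments of length $K$. If $\sigma=\rho$, let $j\in\Lambda$ be an end of a shortest bond. Otherwise let $j$ maximise $d(x_j)$.

Let $w_\pm$ be the first coordinate of $g_\pm=x_{j\pm1}^{-1}x_j$, ignoring a neighbour at infinity, and put $\beta=\sin(\pi/36)$. Choose the direction $u$ so that
$$\langle a(x_j),u\rangle\le-|a(x_j)|/2,\qquad|w_\pm\wedge u|\ge\beta|w_\pm| .$$
This is possible because at least twelve directions satisfy the first condition, and each of the other two excludes at most two. For $t\ge0$ we then have $|w_\pm+tu|\ge\beta t$. Therefore
$$N(g_\pm)+t\ \ge\ N\big(g_\pm\cdot(tu,0)\big)\ \ge\ \max\{\beta t,N(g_\pm)-t\}\ \ge\ \frac\beta3\big(N(g_\pm)+t\big).$$
So, for $t\le Ks$, each bond energy increases by at most $b(0+)\log(3/\beta)$. By Lemma \ref{phase}, the increment of the phase is at most $-t|a(x_j)|/2+o(1)$.

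At $t=Ks$ there is a gain. If $\sigma=\rho$, the shortest bond has been stretched by a factor at least $cK$, which lowers its energy by at least $b(1)\log(cK)$. If $\sigma<\rho$, the phase has decreased by at least $cK$. Along the path $\ell$ changes by a factor between $c$ and $CK$. Thus \eqref{descent} holds with $C_1=C$, $T=b(1)\log K-C$ and $M\le C\log K$. Again \eqref{small} holds for large $K$.
\end{proof}

\section{Proof of Propositions \ref{gibbs}, \ref{blocks} and \ref{twoblock}.}\label{s6}

We keep the notation of Section \ref{s5}. The next two lemmas hold for every $n$.

\begin{lemma}\label{local}
For every $H_0$ there is $C$ such that, for all $\omega$,
$$\inf_{y\in\mathbb R}\int_{\{H\le H_0\}}|f-y|^q\le C\int|\nabla f|^qe^{-H}.$$
\end{lemma}

\begin{proof}
Fix $\omega^0$. The set $O=\{H^{\Lambda,\omega^0}<\infty\}$ is the complement of finitely many affine subspaces of codimension three, so it is open and connected. Its compact subset $\{H^{\Lambda,\omega^0}\le H_0+1\}$ is contained in a connected finite union $D$ of open balls $B$ with $\overline{3B}\subset O$. Let $D'$ be the union of the sets $\overline{3B}$. Applying the Poincar\'e inequality on overlapping balls gives $\inf_y\int_D|f-y|^q\le C\int_{D'}|\nabla f|^q$.

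All the sets $\{H^{\Lambda,\omega}\le H_0\}$ lie in one compact set. By continuity, for $\omega$ in a neighbourhood of $\omega^0$ they lie in $D$, and $H^{\Lambda,\omega}$ is uniformly bounded on $D'$. Finitely many such neighbourhoods cover the compact space of boundary conditions.
\end{proof}

The following lemma adapts the passage from a U-bound to an entropy bound in \cite{H-Z} and \cite{Pa2}.

\begin{lemma}\label{entropy}
Write $\E=\E^{\Lambda,\omega}$. For all $y\in\mathbb R$,
$$\Ent_\E|f|^q\le C\,\E|\nabla f|^q+C\,\E\big((1+H)|f-y|^q\big).$$
\end{lemma}

\begin{proof}
First let $y=0$. For $t\le1$ we have $k(t)\le Ct^{-C}$ and $v(t)\ge b(1)\log(1/t)$. So $|\nabla H|\le Ce^{(\lambda-1)H}$ almost everywhere, for some $\lambda\ge1$. The function $\tilde f=fe^{-\lambda H}$ is therefore Lipschitz for the Carnot--Carath\'eodory distance, and $|\nabla\tilde f|^q\le C(|\nabla f|^q+|f|^q)e^{-H}$.

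Normalise $f$ so that $\int|f|^qe^{-H}=1$. By the Jensen and Sobolev inequalities,
$$\int|f|^qe^{-H}\log\big(|f|^{q^*-q}e^{-(\lambda q^*-1)H}\big)\le\frac{q^*}q\log\|\tilde f\|_{q^*}^q\le C\int(|\nabla f|^q+|f|^q)e^{-H}.$$
Since $Z^{\Lambda,\omega}\le C$, this is the claim for $y=0$.

The general case follows from a weak form of Rothaus' inequality (compare \cite{R}, \cite{B-Z}):
$$\Ent_\E|g+y|^q\le C\Ent_\E|g|^q+C\,\E|g|^q .$$
To check it, normalise $\E|g|^q=1$ and use $\Ent_\E G\le\E(G\log(G/t)-G+t)$ with $G=|g+y|^q$ and $t=\max\{1,|y|^q\}$. Since $q\le2$,
$$|1+r|^q\log|1+r|^q-|1+r|^q+1\le C|r|^q\log(2+|r|)\qquad(r\in\mathbb R).$$
If $|y|\ge1$, apply this with $r=g/y$. If $|y|<1$, apply it with $r=g+y-1$. In both cases $\Ent_\E G\le C+C\,\E(|g|^q\log(2+|g|))\le C+C\Ent_\E|g|^q$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{blocks}]
Take $n_0=2m$, so that Lemma \ref{isdescent} applies. Whenever $W=(1+H)^\vartheta\le C\ell^{-q}$, Lemma \ref{Ubound} for $f-y$ and Lemma \ref{local} give
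\begin{equation}\label{tight}
\inf_y\E\big(W|f-y|^q\big)\le C\,\E|\nabla f|^q .
\end{equation}
Since $\sigma$ is bounded and $p'\le2$, \eqref{Hbound} gives $(1+H)^{1/2}\le Ck(\sigma)\le C\ell^{-2}$. So \eqref{tight} holds with $q=2$ and $\vartheta=1/2$, which implies the Spectral Gap inequality.

Under (c), \eqref{Hbound} gives $1+H\le C\tau(\sigma)^{q/2}=C\ell^{-q}$. So \eqref{tight} holds with $\vartheta=1$, and Lemma \ref{entropy} yields (LSq).
\end{proof}

The remaining two proofs are standard.

\begin{proof}[Proof of Proposition \ref{gibbs}]
Let $\mathcal K_r$ be the $r$th iterate of the kernel $\mathcal K=e^{-V}$ with respect to $\mu$. Choose $\varepsilon$ so that every Kor\'anyi ball of radius $\varepsilon$ has $\mu$-measure at most $1/4$. Then
\begin{equation}\label{K2}
\tfrac12e^{-2v(\varepsilon)}\le\mathcal K_2(x,y)\le1\qquad\text{for all }x,y .
\end{equation}
A kernel bounded above and below by positive constants strictly contracts the projective metric $\log\sup_{x,x'}\frac{f(x)g(x')}{f(x')g(x)}$ on positive functions \cite{Bi}. This applies to $\mathcal K_2$, while $\mathcal K$ does not expand the metric. Hence there is $\kappa<1$ such that
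\begin{equation}\label{cross}
\left|\frac{\mathcal K_r(x,y)\mathcal K_r(x',y')}{\mathcal K_r(x,y')\mathcal K_r(x',y)}-1\right|\le C\kappa^r,\qquad r\ge2 .
\end{equation}
For $r'>r$, the function $\mathcal K_{r'}(\cdot,y)$ is a positive mixture of the functions $\mathcal K_r(\cdot,y')$. So $\mathcal K_r(x,y)/\mu(\mathcal K_r(\cdot,y))$ converges, uniformly in $x$ and $y$, to a function $\Psi(x)$. By \eqref{K2}, $\Psi$ is bounded above and below by positive constants.

It follows that the marginal of $\E^{[-n,n],\omega}$ on $I=[j,j']$ converges in total variation, uniformly in $\omega$, to the measure with density proportional to $\Psi(x_j)\Psi(x_{j'})e^{-U_I}$. These limits define a Gibbs measure. By uniformity in $\omega$, every Gibbs measure has these marginals.
\end{proof}

\begin{proof}[Proof of Proposition \ref{twoblock}]
This is the quasi-factorisation of entropy of \cite{Ce} and \cite{DP-P-P}. Write $\E=\E^{\Lambda,\omega}$ and $r=|A\cap B|$. The joint law of $x_{\Lambda\setminus A}$ and $x_{\Lambda\setminus B}$ is a product measure multiplied by $\mathcal K_{r+1}(x_{j-1},x_{j'+1})$. By \eqref{cross}, its density with respect to the product of its marginals is within $\varepsilon=C\kappa^r$ of $1$.

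Let $\E G=1$, $G_A=\E^AG$ and $G_B=\E^BG$. The entropy inequality gives
$$\Ent_\E G_A+\Ent_\E G_B=\E\big(G\log(G_AG_B)\big)\le\Ent_\E G+\log\E(G_AG_B).$$
By Pinsker's inequality,
$$\E(G_AG_B)-1\le\varepsilon\,\E|G_A-1|\;\E|G_B-1|\le\varepsilon\,(\E|G-1|)^2\le2\varepsilon\Ent_\E G .$$
The claim follows from $\Ent_\E G=\E\Ent_{\E^A}G+\Ent_\E G_A$ and the same identity for $B$. For variances, take $G=1+tf$ and let $t\to0$.
\end{proof}

\section{Proof of Theorem \ref{second}.}

The statements about $\nu$ follow from Corollary \ref{cor}.

\medskip
\emph{Part (i).} The inequality (LS2) is preserved when the density is multiplied by a function bounded above and below. By Proposition \ref{gibbs} it is therefore enough to treat $H=U_{\{1,2\}}$. This is the case $n=2$ of Section \ref{s5}, with both boundary spins at infinity. Put
$$\ell=\min\{\rho^2,R^{-p/2}\},$$
so that $1+H\le C\ell^{-2}$. By Lemmas \ref{Ubound}, \ref{local} and \ref{entropy}, it suffices to show that $\ell$ is a descent scale.

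We follow Case 1 of Lemma \ref{isdescent}. Again $\ell=o(\rho)$, and $\ell$ changes by a factor $1+o(1)$ along the paths. The expansion \eqref{expand} holds, since its errors are at most $CK^2\ell^{4/p}$ and $CK^3\ell^{1/2}$. Its second sum is at most $C\|h\|^2/\ell^2$. If $s|A_j|\ge K$ for some $j$, we use a segment as before. So assume that $|A_1|,|A_2|\le2K/\ell$, and write $x_1^{-1}x_2=\delta_\rho g$ with $g=(w,z)$.

Suppose that $\ell=\rho^2$, so that $\tau(\rho)\asymp\ell^{-2}$. Both spins may move, and $Q_g$ takes a negative value. If $z\ne0$, a vertical displacement gives one. If $z=0$, take $h=e$ and $h'=(iw,0)$. By compactness of the unit sphere, finitely many displacements give $Q_g\le-c$ for every $g$. We use them in place of $\mathcal F$ and conclude as before.

It remains to exclude the case $\ell=R^{-p/2}<\rho^2$ when $H$, and hence $R$, is large. Then $|A_j|\le2KR^{p/2}=o(R^{p-1})$. By \eqref{gradN}, this forces $k(\rho)|w|\ge cR^{p-1}$. Since $k(\rho)\asymp\rho^{-3}$, we see that $\rho$ is small and
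\begin{equation}\label{wlower}
|w|\ge cR^{p-1}\rho^3 .
\end{equation}
Apply Lemma \ref{phase} from $x_1$ to $x_2$ and from $x_2$ to $x_1$. Adding the two inequalities gives $\langle a(x_2)-a(x_1),\rho w\rangle\le CR^{p-2}\rho^2$. By \eqref{gradN}, $\nabla_2V-\nabla_1V=-2k(\rho)|w|^2w$. Pairing $A_2-A_1$ with $w/|w|$, we obtain
$$2k(\rho)|w|^3\le4KR^{p/2}+CR^{p-2}\rho/|w| .$$
By \eqref{wlower} and $\rho^{-2}\le R^{p/2}$, the right side is at most $CKR^{p/2}$, while the left side is at least $cR^{3p-3}\rho^6\ge cR^{3p/2-3}$. For $p>3$ and large $R$ this is impossible.

\medskip
\emph{Part (ii).} Take $\omega_{\pm1}=(0,\pm\rho^2/4)$ with $\rho$ small. For $x=(w,z)$,
$$N(\omega_{\pm1}^{-1}x)^4=\rho^4\mp8\rho^2z+N(x)^4 .$$
The terms linear in $z$ cancel in the sum of the two interactions. So, for $d(x)\le c\rho$,
$$H^{\{0\},\omega}(x)=d(x)^p+J\rho^{-\alpha}\big(2+O(d(x)^4/\rho^4)\big).$$
On the ball of radius $\ell=\rho^{1+\alpha/4}$ this is $2J\rho^{-\alpha}+O(1)$. The partition function is bounded above and below by \eqref{K2}. By Lemma \ref{bump}, the (LS2) constant of $\E^{\{0\},\omega}$ is at least $c\rho^{-\alpha}\ell^2=c\rho^{2-\alpha/2}$. For $\alpha>4$ this is unbounded as $\rho\to0$. \qed

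\section{Conclusion.}

For the phase $d^p$ and repulsions satisfying (S), we have found exactly how far the results of \cite{Pa2} extend to singular interactions. At the conjugate exponent they extend to logarithmic singularities, with no restriction on the coupling, and no further. A stronger singularity requires a larger $q$ or a faster growing phase, by the amount given in condition (c). Three sites detect the failure of the inequality, and two need not.

Our proof of sufficiency uses both the one dimensional lattice and the explicit form of the Kor\'anyi norm, and its constants come from compactness arguments. We do not determine the threshold on higher dimensional lattices, or for repulsions defined through the Carnot--Carath\'eodory distance.

\end{document}
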